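\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{How slowly can the smoothing parameter decrease\\ in proximal gradient descent on the smoothed duality gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine which sequences of smoothing parameters $(\beta_k)$ can be used when a convex-concave saddle point problem is solved by proximal gradient descent on the self-centered smoothed gap. Slow continuation turns out to be unsafe. For a nonincreasing sequence, the worst case feasibility gap tends to 0 if and only if $\sum_k (k\beta_k)^{-2}=+\infty$, and for slow sequences we identify its logarithm up to constants. For every $p<1/2$, we give an explicit semialgebraic problem on $\mathbb R^4\times\mathbb R^4$ that has a saddle point and on which $\beta_k=(k+1)^{-p}$ sends the iterates to infinity. A single term of the gradient is responsible. Without it, the method still decreases the smoothed gap at each iteration, and it converges as soon as $\sum_k\beta_k=+\infty$.
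\end{abstract}

\section{Introduction}

Since Nesterov's work on smoothing~\cite{Nes05}, a standard way to solve a nonsmooth problem has been to run a gradient method on a smooth approximation with a small smoothing parameter. The smoothed duality gap of~\cite{TDFC18} brought this idea to constrained problems. Recently, Fercoq~\cite{Fer25} proposed to run proximal gradient descent on its self-centered version $G_\beta$, introduced in~\cite{Fer23}. This function vanishes exactly at the saddle points for every $\beta>0$, so the smoothing creates no bias. However, it is only $\beta$-weakly convex, and $\beta$ is sent to 0 in order to remove the nonconvexity. The sequence analyzed in~\cite[Theorem~1]{Fer25} is $\beta_k\sim\sqrt{c/k}$ with $c$ small, and the exponent of the rate deteriorates as $c$ grows.

Yet, a larger $\beta$ allows longer steps, and experience with homotopy methods or simulated annealing~\cite{Haj88} suggests that decreasing it slowly should be safe. This raises a natural question: which sequences $(\beta_k)$ actually work?

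In this work, we show that there is a sharp limit on how slow the continuation can be.
\begin{itemize}
\item The worst case feasibility gap, taken over all dimensions, tends to 0 if and only if
\begin{equation}\label{eq:test}
\sum_{k\geq1}\frac1{(k\beta_k)^2}=+\infty
\end{equation}
(Corollary~\ref{cor:iff}). For instance, $\beta_k\sim(\ln k)^a/\sqrt k$ passes this test for $a\leq1/2$ and fails it for $a>1/2$. The criterion follows from upper and lower bounds on the rate that match up to a constant in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $\beta_k\sim k^{-p}$ with $p<1/2$, the failure already occurs with four primal and four dual variables: the iterates go to infinity, and all of them violate a linear equation by the same amount (Theorem~\ref{thm:four}).
\item The dependence of the exponent on $c$ is real. For $\beta_k\sim\sqrt{c/k}$ with $c$ large, $G_{\beta_k}(z_k)$ can grow almost like $\sqrt k$ in a Hilbert space.
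\item If one does not differentiate with respect to the center of the smoothing, the restriction disappears, and $G_{\beta_k}(z_k)\in O(1/(k\beta_k))$ for every nonincreasing sequence (Theorem~\ref{thm:frozen}).
\end{itemize}

Here is where~\eqref{eq:test} comes from. For the problem $\min_x|x|$, the function $G_\beta$ is constant on $\{|x|\geq1/\beta\}$. An iterate waits on this plateau until the edge $1/\beta_k$ reaches it. In higher dimension, a plateau can be slightly tilted and the iterate can slide away from the edge. Since the steps are square summable, Hardy's inequality~\cite{HLP52} gives $\sum_k\|z_k\|^2/k^2<+\infty$. So the iterate can stay beyond distance $1/\beta_k$ only if~\eqref{eq:test} fails. Our main task is to show that it can then do so on a convex-concave problem that has a solution.

\paragraph{Other related works}
The self-centered smoothed gap is the composite form of the regularized gap function of Auchmuty~\cite{Auc89} and Fukushima~\cite{Fuk92}. For problems that are merely monotone, Zhu and Marcotte~\cite{ZM93} combined descent on such a function with a decrease of the regularization parameter; see also~\cite{ST00} for the D-gap function and~\cite{PPP09} for nonsmooth operators on bounded domains. In these methods, the parameter is updated by tests on the iterates. We know of no earlier necessary and sufficient condition on a prescribed sequence, and of no example where slow continuation causes divergence.

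Bolte and Pauwels~\cite{BP22} built counterexamples for many algorithms of convex optimization, and Tao~\cite{Tao26} showed that a different variable smoothing method can have bounded iterates that do not converge. In our finite dimensional example, the optimality measures themselves stay away from 0. Our constructions borrow the homogenizing variable of self-dual embeddings~\cite{YTM94}.

The corrected method is Korpelevich's extragradient method~\cite{Kor76} with a long extrapolation step. Taking the extrapolation step larger than the update step is an idea found in~\cite{HIMM20,FMPV22}, and tuned step sizes even accelerate the method on unconstrained bilinear problems~\cite{WZCL26}. With equal constant steps, last iterate rates under constraints are due to~\cite{COZ22}. Theorem~\ref{thm:frozen} does not improve on the order of these rates. It shows that $G_\beta$ is a merit function for the method on composite problems, however long the extrapolation step is.

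\section{Problem}

We consider
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;f(x)+\langle Ax,y\rangle-g^*(y),
\]
where $f$ and $g$ are proper, convex and lower semicontinuous, and the problem is scaled so that $\|A\|\leq1$. Here $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces; we say so when they are finite dimensional. Following~\cite{Fer25}, we write $z=(x,y)$, $F(z)=f(x)+g^*(y)$ and $Mz=(-A^\top y,Ax)$. The operator $M$ is skew-symmetric. The set of saddle points is $\mathcal Z_*=\{z: Mz\in\partial F(z)\}$, and it is always assumed to be nonempty.

For $\beta>0$, the self-centered smoothed gap is $G_\beta=F+F^*_{\beta,M}$, where
\[
F^*_{\beta,M}(z)=\sup_{z'}\;\langle Mz,z'\rangle-F(z')-\frac\beta2\|z-z'\|^2 .
\]
The supremum is attained at $\bar z=\prox_{F/\beta}(z+Mz/\beta)$, and $\nabla F^*_{\beta,M}(z)=-M\bar z-\beta(z-\bar z)$.

We call \emph{schedule} a nonincreasing sequence $(\beta_k)_{k\geq0}$ in $(0,1]$, and we set
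\[
s_k=\frac1{\beta_k},\qquad \gamma_k=\frac{\beta_k}{1+2\beta_k^2},\qquad\text{so that}\quad \frac13\leq\gamma_ks_k\leq1 .
\]
Algorithm~\ref{alg:pg} is Algorithm~1 of~\cite{Fer25}, with the step sizes prescribed there for $\|A\|=1$. One can always arrange $\|A\|=1$ by appending a decoupled term $x'y'$ whose variables start, and stay, at 0.

\begin{algorithm}
\begin{align*}
&z_0\in\mathcal X\times\mathcal Y\\
&\forall k\in\mathbb N:\\
&\qquad \bar z_k=\prox_{s_kF}(z_k+s_kMz_k)\\
&\qquad z_{k+1}=\prox_{\gamma_kF}\big(z_k+\gamma_kM\bar z_k+\gamma_k\beta_k(z_k-\bar z_k)\big)
\end{align*}
\caption{Proximal gradient descent on $G_{\beta_k}$ \cite{Fer25}}\label{alg:pg}
\end{algorithm}

The \emph{feasibility gap} of $x$ is $\dist(Ax,\dom g)$. For a constraint $Ax=b$, it equals $\|Ax-b\|$. Given a schedule, we denote by $\mathcal E_K$ the supremum of $\dist(Ax_K,\dom g)$ over all finite dimensional problems and all starting points with $\dist(z_0,\mathcal Z_*)\leq1$. We will see that $\mathcal E_K$ is governed by
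\[
S_K=\sum_{k=1}^{K-1}w_k,\qquad w_k=\frac1{(k+1)+(k+1)^2\beta_k^2}.
\]
Along a run and for a given $z_*\in\mathcal Z_*$, we write
\[
E_k=\beta_kG_{\beta_k}(z_k),\qquad D_k=\|z_k-z_*\|,\qquad \Delta_k=\|z_{k+1}-z_k\| .
\]

\section{Basic properties}

We start with a dual formula for $G_\beta$. Let $Y(z,q)=F(z)+F^*(q)-\langle q,z\rangle$. This quantity is nonnegative, convex in $q$, and zero exactly when $q\in\partial F(z)$. For equality constraints, the last claim below is~\cite[Corollary~1]{WF24}.

\begin{proposition}\label{prop:dual}
We have
\begin{equation}\label{eq:dual}
G_\beta(z)=\min_q\;Y(z,q)+\frac1{2\beta}\|q-Mz\|^2,
\end{equation}
and the minimum is attained at $\bar q=Mz+\beta(z-\bar z)\in\partial F(\bar z)$. Hence $G_\beta\geq0$, with equality exactly on $\mathcal Z_*$. Moreover, $G_\beta(z)$ is nonincreasing in $\beta$, $\beta G_\beta(z)$ is nondecreasing in $\beta$, and
\begin{equation}\label{eq:feas}
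\dist(Ax,\dom g)^2\leq\beta^2\|z-\bar z\|^2\leq2\beta G_\beta(z).
\end{equation}
\end{proposition}
\begin{proof}
For any $q$, we have $-\frac\beta2\|z-z'\|^2\leq\langle q-Mz,z'-z\rangle+\frac1{2\beta}\|q-Mz\|^2$. Since $\langle Mz,z\rangle=0$, this gives ``$\leq$'' in~\eqref{eq:dual}. For $q=\bar q$ and $z'=\bar z$ there is equality, and $\bar z$ attains the supremum that defines $F^*(\bar q)$. This proves~\eqref{eq:dual}. The other claims follow, using $\bar q\in\dom f^*\times\dom g$ for~\eqref{eq:feas}.
\end{proof}

The next inequality is the starting point of the analysis in~\cite{Fer25}.

\begin{proposition}\label{prop:step}
The iterates of Algorithm~\ref{alg:pg} satisfy, for all $z$,
\begin{equation}\label{eq:step}
E_{k+1}\leq\beta_kG_{\beta_k}(z_{k+1})\leq\beta_kG_{\beta_k}(z)+\frac{1+3\beta_k^2}2\|z_k-z\|^2-\frac{1+2\beta_k^2}2\|z_{k+1}-z\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:two}
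E_{k+1}\leq E_k-\frac12\Delta_k^2\qquad\text{and}\qquad E_{k+1}\leq\frac{\beta_k^2}2D_k^2+(1+2\beta_k^2)D_k\Delta_k .
\end{equation}
\end{proposition}
\begin{proof}
We have $F^*_{\beta,M}+\frac\beta2\|\cdot\|^2=(F+\frac\beta2\|\cdot\|^2)^*\circ(M+\beta I)$ and $\|M+\beta I\|^2\leq1+\beta^2$. So $F^*_{\beta_k,M}$ is $\beta_k$-weakly convex and its gradient is $\gamma_k^{-1}$-Lipschitz. The descent lemma, the three point inequality for the proximal operator and weak convexity give
\[
G_{\beta_k}(z_{k+1})\leq G_{\beta_k}(z)+\Big(\frac{\beta_k}2+\frac1{2\gamma_k}\Big)\|z_k-z\|^2-\frac1{2\gamma_k}\|z_{k+1}-z\|^2 .
\]
We multiply by $\beta_k$ and use Proposition~\ref{prop:dual} to get~\eqref{eq:step}. For~\eqref{eq:two}, we take $z=z_k$ and then $z=z_*$, noting that $D_k^2-D_{k+1}^2\leq2D_k\Delta_k$.
\end{proof}

\section{Schedules that are fast enough}

Iterating~\eqref{eq:step} in the usual way settles the case of fast schedules.

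\begin{proposition}\label{prop:fast}
For all $K\geq1$, we have $E_K\leq\frac{3D_0^2}{2K}\prod_{k<K}(1+\beta_k^2)$. If $\sum_k\beta_k^2<+\infty$, $\sum_k\beta_k=+\infty$ and the dimension is finite, then $(z_k)$ converges to a saddle point.
\end{proposition}
\begin{proof}
With $z=z_*$, \eqref{eq:step} yields $D_{k+1}^2+2\gamma_kG_{\beta_k}(z_{k+1})\leq(1+\beta_k^2)D_k^2$. The first claim follows because $2\gamma_kG_{\beta_k}(z_{k+1})\geq\frac23E_K$ for $k<K$. Under the additional assumptions, $(D_k)$ converges for every $z_*$ and $\sum_k\gamma_kG_{\beta_0}(z_{k+1})<+\infty$. Thus $\liminf_kG_{\beta_0}(z_k)=0$. By lower semicontinuity, some cluster point is a saddle point, and we conclude by taking it as $z_*$.
\end{proof}

This covers $\beta_k=(k+1)^{-p}$ for $1/2<p\leq1$. The bound no longer tends to 0 when $k\beta_k^2\geq1$ for large $k$. To go further, we use a Lyapunov function that encodes Hardy's inequality.

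\begin{theorem}\label{thm:upper}
For every schedule and every $K\geq1$, the iterates of Algorithm~\ref{alg:pg} satisfy
\[
\dist(Ax_K,\dom g)^2\leq2\beta_KG_{\beta_K}(z_K)\leq4\,e^{-S_K/22}\,\|z_0-z_*\|^2 .
\]
In particular, $\mathcal E_K\leq2e^{-S_K/44}$.
\end{theorem}
\begin{proof}
For $k\geq1$, let
\[
X_k=\frac{D_k^2}{k+1},\qquad \mathcal L_k=6E_k+X_k,\qquad Q_k=\Delta_k^2+\frac{X_k}{2k+3}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hardy}
X_{k+1}\leq\frac{(D_k+\Delta_k)^2}{k+2}\leq\frac{D_k^2}{k+3/2}+2\Delta_k^2=X_k-\frac{X_k}{2k+3}+2\Delta_k^2 .
\end{equation}
Together with the first inequality of~\eqref{eq:two}, this gives $\mathcal L_k-\mathcal L_{k+1}\geq Q_k$.

Next, $w_k\beta_k^2\leq(k+1)^{-2}$ and $w_k(1+2\beta_k^2)\leq(k+1)^{-1}$. So the second inequality of~\eqref{eq:two} gives
\[
w_kE_{k+1}\leq\frac{D_k^2}{2(k+1)^2}+\frac{D_k\Delta_k}{k+1}\leq\frac{X_k}{k+1}+\frac{\Delta_k^2}2\leq3Q_k .
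\]
By~\eqref{eq:hardy}, we also have $w_kX_{k+1}\leq(X_k+2\Delta_k^2)/(k+1)\leq3Q_k$. Hence $w_k\mathcal L_{k+1}\leq21Q_k$, and
\[
\mathcal L_{k+1}\leq(1+w_k/21)^{-1}\mathcal L_k\leq e^{-w_k/22}\mathcal L_k .
\]
Finally, \eqref{eq:step} with $k=0$ and $z=z_*$ gives $E_1+X_1\leq2D_0^2$, so that $\mathcal L_1\leq12D_0^2$. We conclude with~\eqref{eq:feas}.
\end{proof}

\section{Divergence in dimension four}

We build our examples in two stages. We first make the algorithm slide to infinity on a pure minimization problem, which need not have a solution. We then embed this run in a saddle point problem that has one.

Let $\mathcal H$ be a Hilbert space. Given a bounded family of vectors $u(\tau)\in\mathcal H$ and numbers $\Psi(\tau)\geq0$, define
\[
\Phi(a)=\sup_\tau\;\langle u(\tau),a\rangle-\Psi(\tau).
\]
We say that $\tau$ is \emph{active} at $a$ if it attains this supremum. An \emph{orbit} of length $K\leq+\infty$ consists of points $a_k,\bar a_k$ and of indices $\tau_k,\bar\tau_k$, active at $a_k$ and $\bar a_k$ respectively, such that for all $k<K$,
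\begin{equation}\label{eq:orbit}
\bar a_k=a_k-s_ku(\bar\tau_k),\qquad a_{k+1}=a_k+\gamma_k\big(u(\bar\tau_k)-u(\tau_{k+1})\big).
\end{equation}
These are the equations of Algorithm~\ref{alg:pg} for $F=\Phi$ and $M=0$.

\begin{lemma}\label{lem:lift}
Let $\ell\in\mathcal H$ and $\omega\geq0$ satisfy $\|\ell\|^2+\omega^2\leq1$. On $\mathcal X=\mathcal Y=\mathcal H\times\mathbb R\times\mathbb R$, define
\begin{align*}
f(a,\xi,\eta)=g^*(a,\xi,\eta)&=\max\Big(0,\;\sup_\tau\;\langle u(\tau)+\ell,a\rangle-\xi\Psi(\tau)\Big)+\iota_{[0,1]}(\xi),\\
A(a,\xi,\eta)&=\big(\xi\ell,\;-\langle\ell,a\rangle-\omega\eta,\;\omega\xi\big),
\end{align*}
where $\iota$ denotes the convex indicator function. Then $\|A\|^2=\|\ell\|^2+\omega^2$ and $0$ is a saddle point. Suppose that an orbit of length $K$ satisfies, for all $k<K$,
\begin{align}
\Phi(\bar a_k)+\langle\ell,\bar a_k\rangle&\geq0,& \Phi(a_{k+1})+\langle\ell,a_{k+1}\rangle&\geq0,\label{eq:lift1}\\
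\langle\ell,a_k\rangle&\leq\Psi(\bar\tau_k),& \langle\ell,\bar a_k\rangle+\omega^2s_k&\leq\Psi(\tau_{k+1}).\label{eq:lift2}
\end{align}
Then Algorithm~\ref{alg:pg} started at $x_0=y_0=(a_0,1,0)$ generates $x_k=y_k=(a_k,1,0)$ for $k\leq K$. Moreover, $\dist(Ax_k,\dom g)\geq\omega$ for $k\leq K$, and $E_k\geq\|u(\bar\tau_k)\|^2$ for $k<K$.
\end{lemma}
\begin{proof}
The operator $A$ is skew-symmetric of rank at most 2, which gives its norm. Since $f\geq0=f(0)$, we have $0\in\partial F(0)$, so $0$ is a saddle point. As $M(x,x)=(Ax,Ax)$, the algorithm preserves the relation $x=y$, and we only need to follow $x$.

If $\tau$ is active at $a$ and $\Phi(a)+\langle\ell,a\rangle\geq0$, then
\[
(u(\tau)+\ell,\,-\theta,\,0)\in\partial f(a,1,\eta)\qquad\text{for all }\theta\leq\Psi(\tau)\text{ and all }\eta .
\]
Let $x_k=(a_k,1,0)$ and $\bar x_k=(\bar a_k,1,\omega s_k)$. By~\eqref{eq:orbit}, \eqref{eq:lift1} and~\eqref{eq:lift2},
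\begin{align*}
Ax_k+\beta_k(x_k-\bar x_k)&=\big(u(\bar\tau_k)+\ell,\,-\langle\ell,a_k\rangle,\,0\big)\in\partial f(\bar x_k),\\
A\bar x_k+\beta_k(x_k-\bar x_k)+\frac{x_k-x_{k+1}}{\gamma_k}&=\big(u(\tau_{k+1})+\ell,\,-\langle\ell,\bar a_k\rangle-\omega^2s_k,\,0\big)\in\partial f(x_{k+1}).
\end{align*}
These inclusions characterize the two proximal steps of the algorithm.

Since $g^*$ does not depend on $\eta$, the last coordinate of every point of $\dom g$ is 0. The last coordinate of $Ax_k$ is $\omega$. The bound on $E_k$ follows from~\eqref{eq:feas}.
\end{proof}

\begin{theorem}\label{thm:four}
For every $p\in[0,1/2)$, there is a problem on $\mathbb R^4\times\mathbb R^4$, with $f$ and $g$ semialgebraic, $\|A\|=1$ and $0\in\mathcal Z_*$, that has the following property. For every schedule such that $\inf_k(k+1)^p\beta_k>0$, there is a starting point from which Algorithm~\ref{alg:pg} satisfies $\|z_k\|\to+\infty$ and
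\[
\dist(Ax_k,\dom g)\geq0.99\qquad\text{for all }k .
\]
If $\beta_k\to0$, then also $\dist(z_k,\mathcal Z_*)\to+\infty$.
\end{theorem}
\begin{proof}
Choose an integer $m\geq1$ such that $n=2+6/m$ satisfies $1/n>p$. Let $\mu=\frac1{4(m+1)}$ and $\kappa=\mu/5$. We apply Lemma~\ref{lem:lift} with $\mathcal H=\mathbb R^2$, $\tau\in(0,1]$ and
\[
u(\tau)=\Big(1-\frac{\tau^2}2,\,-\tau\Big),\qquad\Psi(\tau)=\frac{\tau^{-m}}m,\qquad\ell=(\mu,0),\qquad\omega=\sqrt{1-\mu^2}\geq0.99 .
\]
Let $W=(m+1)\Psi$. If $a=(h,t)$ with $h\geq0$, then $\langle u(\tau),a\rangle-\Psi(\tau)$ is concave in $\tau$. So $\tau$ is active at $a$ as soon as
\begin{equation}\label{eq:active}
t=\tau^{-m-1}-h\tau,
\end{equation}
and in that case $\Phi(a)=h(1+\tau^2/2)-W(\tau)\geq h-W(\tau)$.

We start from a small $\tau_0$, with $h_0=W(\tau_0)$ and $t_0$ given by~\eqref{eq:active}. We construct by induction an orbit $a_k=(h_k,t_k)$ such that $\tau_k\leq\tau_0$, the pair $(a_k,\tau_k)$ satisfies~\eqref{eq:active}, and $W_k=W(\tau_k)$ satisfies
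\begin{equation}\label{eq:ind4}
|h_k-W_k|\leq\kappa W_k,\qquad W_k^n\geq W_0^n+\mu k .
\end{equation}
Since $1/n>p$, we can take $\tau_0$ so small that, for every $k$, the second inequality implies $s_k\leq\kappa W_k$.

Assume~\eqref{eq:ind4} and drop the index $k$. We write $\simeq$ for equality up to a factor $1+O(\tau^2)$, where the constant depends only on $m$. Let
\[
\psi(\sigma)=\sigma^{-m-1}-h\sigma-t,\qquad Q=(m+1)\tau^{-m-2},\qquad J=[\tau-\tau^3,\tau].
\]
We have $\psi(\tau)=0$. Since $0\leq h\leq3\tau^{-m}$, we have $-\psi'\geq Q$ and $-\psi'\simeq Q$ on $J$.

For $\bar a=a-su(\bar\tau)$, equation~\eqref{eq:active} reads $\psi(\bar\tau)=s\bar\tau^3/2$. At the left end of $J$, $\psi\geq Q\tau^3>s\tau^3$. So there is a solution $\bar\tau\in J$, and
\[
\tau-\bar\tau\simeq\frac{s\tau^3}{2Q}.
\]
It is active at $\bar a$ because $\bar h\geq h-s>0$. For $a_+=a+\gamma(u(\bar\tau)-u(\tau_+))$, equation~\eqref{eq:active} reads
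\[
\psi(\tau_+)=\gamma(\tau_+-\bar\tau)\Big(1+\frac{\tau_+(\tau_++\bar\tau)}2\Big).
\]
Comparing the two sides at $\bar\tau$ and at $\tau$, we find a solution $\tau_+\in(\bar\tau,\tau)$, which is active because $h_+\geq h$. It satisfies $Q(\tau-\tau_+)\simeq\gamma(\tau_+-\bar\tau)$. As $\gamma/Q\leq\tau^2$, it follows that $\tau_+-\bar\tau\simeq\tau-\bar\tau$. Now $h_+-h=\gamma(\tau_+^2-\bar\tau^2)/2$ and $-W'\simeq\tau Q$ on $J$. Therefore
\[
h_+-h\simeq W_+-W\simeq\gamma\tau(\tau-\bar\tau)\simeq\frac{\gamma s\,\tau^{m+6}}{2(m+1)} .
\]
For small $\tau_0$, the first relation gives $|h_+-W_+|\leq\kappa W+\kappa(W_+-W)=\kappa W_+$. Since $W^{n-1}\geq\tau^{-m-6}$ and $\gamma s\geq1/3$, the last one gives $W_+^n-W^n\geq2W^{n-1}(W_+-W)\geq\mu$. This completes the induction.

The numbers $h$, $\bar h$, $h_+$, $W(\bar\tau)$ and $W(\tau_+)$ all lie in $[(1-2\kappa)W,(1+2\kappa)W]$. As $\Psi=4\mu W$, conditions~\eqref{eq:lift1} and~\eqref{eq:lift2} follow from
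\[
(1+\mu)(1-2\kappa)\geq1+2\kappa\qquad\text{and}\qquad\mu(1+2\kappa)+\kappa\leq4\mu(1-2\kappa),
\]
which hold because $\kappa=\mu/5$ and $\mu\leq1/8$. So Lemma~\ref{lem:lift} applies with $K=+\infty$, and $h_k\to+\infty$ by~\eqref{eq:ind4}.

Finally, $E_k\geq\omega^2/2$ by~\eqref{eq:feas}, and $\Delta_k\to0$ by the first inequality of~\eqref{eq:two}. If $\beta_k\to0$, the second inequality, applied with $z_*$ the projection of $z_k$ onto $\mathcal Z_*$, forces $\dist(z_k,\mathcal Z_*)\to+\infty$.
\end{proof}

\section{The exact threshold}

In the previous example, the direction $u(\tau_k)$ turns less and less, and the depth $h_k$ of the plateau is only a vanishing fraction of the distance travelled. To reach the threshold~\eqref{eq:test}, we let this direction turn at a constant rate in an infinite dimensional space.

Let $\mathcal H=\mathbb Re_0\oplus\mathbb Re_1\oplus L^2(\mathbb R)$, with $e_0,e_1$ orthonormal. Let $n(\tau)=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}\in L^2(\mathbb R)$. Then $\langle n(\sigma),n(\tau)\rangle=e^{-(\sigma-\tau)^2/2}$, $\|n'\|=1$ and $\|n''\|=\sqrt3$. The construction depends on a $C^1$ function $\varepsilon$ on $\mathbb R$, integrable at $-\infty$, such that
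\begin{equation}\label{eq:eps}
0<\varepsilon\leq\varepsilon_0,\qquad|\varepsilon'|\leq\varepsilon/8 .
\end{equation}
It is the tilt of the plateau, and we will adapt it to the schedule. For $\tau\in\mathbb R$ and a small $\delta>0$, let
\begin{align*}
R(\tau)&=e^{\tau/8},&\rho(\tau)&=\exp\Big(-\int_{-\infty}^\tau\varepsilon\Big),&r(\tau)&=\rho(\tau)R(\tau)(2+\cos\tau),\\
b(\tau)&=\delta(\sin\tau-2)(e_0+\rho(\tau)e_1),&\alpha&=\sqrt{1-\|b\|^2},&\nu&=b+\alpha n,\\
\zeta(\tau)&=\int_{-\infty}^\tau r\nu',&u&=\rho\nu,&\Psi&=\langle u,\zeta\rangle .
\end{align*}
The orbit will follow the curve $\zeta$, to which $\nu$ is a unit normal. For $\delta$ and $\varepsilon_0$ small, $b$, $b'$, $b''$ are $O(\delta)$ and $\alpha'$, $\alpha''$ are $O(\delta^2)$, so that $\|\nu'\|\asymp1$ and $\|\nu''\|\lesssim1$. The functions $\rho R$ and $\rho^2R$ have logarithmic derivatives in $[1/16,1/8]$. In this section, the constants hidden in $O$, $\lesssim$ and $\asymp$ depend neither on $\varepsilon$ nor on the schedule. They may depend on $\delta$ once it has been fixed in the next lemma.

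\begin{lemma}\label{lem:curve}
There is $\delta>0$ such that, for $\varepsilon_0$ small enough and all $\sigma,\tau\in\mathbb R$,
\begin{align}
&\delta\rho^{1+j}R\leq\langle e_j,\zeta\rangle\leq7\delta\rho^{1+j}R\qquad(j=0,1),\label{eq:pump}\\
&\langle\nu(\sigma),\zeta(\sigma)-\zeta(\tau)\rangle\gtrsim\min(1,|\sigma-\tau|)^2\,(\rho R)(\max(\sigma,\tau)),\label{eq:margin}\\
&\Psi\gtrsim\rho^2R .\label{eq:psi}
\end{align}
\end{lemma}
\begin{proof}
We have $\langle e_j,\nu'(\theta)\rangle=\delta\rho(\theta)^j(\cos\theta+O(\varepsilon_0))$, and $1\leq\rho(\theta)/\rho(\tau)\leq e^{\varepsilon_0(\tau-\theta)}$ for $\theta\leq\tau$. Hence
\[
\frac{\langle e_j,\zeta(\tau)\rangle}{\delta\rho(\tau)^{1+j}}=\int_{-\infty}^\tau e^{\theta/8}\Big(\frac12+2\cos\theta+\frac12\cos2\theta\Big)d\theta+O(\varepsilon_0)R(\tau).
\]
The integral differs from $4R(\tau)$ by at most $\frac94R(\tau)$. This proves~\eqref{eq:pump}.

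The left hand side of~\eqref{eq:margin} is $\int_\tau^\sigma r(\theta)\langle\nu(\sigma),\nu'(\theta)\rangle d\theta$. With $N=e^{-(\sigma-\theta)^2/2}$,
\begin{equation}\label{eq:three}
\langle\nu(\sigma),\nu'(\theta)\rangle=\langle b(\sigma),b'(\theta)\rangle+\alpha(\sigma)\alpha'(\theta)N+\alpha(\sigma)\alpha(\theta)(\sigma-\theta)N .
\end{equation}
The sum of the first two terms vanishes at $\theta=\sigma$, because $\|\nu\|=1$, and its derivative in $\theta$ is $O(\delta^2)$. So for small $\delta$, we have $\langle\nu(\sigma),\nu'(\theta)\rangle/(\sigma-\theta)\geq1/2$ whenever $0<|\sigma-\theta|\leq1$. This proves~\eqref{eq:margin} for $|\sigma-\tau|\leq1$.

For $|\sigma-\tau|\geq1$, we integrate the terms of~\eqref{eq:three} separately. The third one has the sign of $\sigma-\theta$. Keeping only $|\theta-\sigma|\leq1$, we see that it contributes at least $c_0(\rho R)(\sigma)$, where $c_0>0$ does not depend on $\delta$. The second one contributes $O(\delta^2)(\rho R)(\sigma)$, because of the Gaussian factor. By~\eqref{eq:pump}, the first one contributes
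\[
\langle b(\sigma),\zeta(\sigma)-\zeta(\tau)\rangle\geq\delta^2(\rho R)(\tau)-42\delta^2(\rho R)(\sigma).
\]
For small $\delta$, the total is at least $\frac{c_0}2(\rho R)(\sigma)+\delta^2(\rho R)(\tau)$. This proves~\eqref{eq:margin}. Letting $\tau\to-\infty$ gives~\eqref{eq:psi}.
\end{proof}

The next lemma says that an orbit follows $\zeta$, and reaches the parameter $\tau$ within $O(R(\tau)^2/\varepsilon(\tau))$ iterations, provided that the edge of the plateau does not catch up with it.

\begin{lemma}\label{lem:orbit}
There are absolute constants $c_1>0$ and $\mu,\kappa,\varepsilon_0\in(0,1/2]$ with the following property. Suppose that $\varepsilon$ satisfies~\eqref{eq:eps} and that, for some $\tau_0$, all $\tau\geq\tau_0$ and all $k\geq0$,
\begin{equation}\label{eq:race}
\frac{R(\tau)^2}{\varepsilon(\tau)}>c_1k\quad\Longrightarrow\quad s_k\leq\kappa R(\tau).
\end{equation}
Then there is an infinite orbit with $a_0=\zeta(\tau_0)$ such that
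\[
\tau_k<\tau_{k+1}<\bar\tau_k<\tau_k+1,\qquad R(\tau_k)^2\leq R(\tau_0)^2+k,\qquad\|a_k\|\to+\infty .
\]
At step $k$, it satisfies~\eqref{eq:lift1} and~\eqref{eq:lift2} for $\ell=\mu e_1$ and every $\omega\in[0,\rho(\tau_k)]$.
\end{lemma}
\begin{proof}
We choose $\mu$, then $\kappa$, then $\varepsilon_0\leq\kappa$, each sufficiently small. The hidden constants do not depend on these three numbers. A function written without argument is evaluated at $\tau$.

\emph{Step 1: active indices.} Let $\lambda(\sigma,a)=\langle u(\sigma),a-\zeta(\sigma)\rangle$, so that $\Phi(a)=\sup_\sigma\lambda(\sigma,a)$. Since $\langle u,\zeta'\rangle=0$,
\[
\chi(\sigma,a):=\partial_\sigma\lambda(\sigma,a)=\langle u'(\sigma),a-\zeta(\sigma)\rangle,\qquad
\partial_\sigma\chi(\sigma,a)=\langle u''(\sigma),a-\zeta(\sigma)\rangle-(\rho r\|\nu'\|^2)(\sigma).
\]
Suppose that $\|a-\zeta(\tau)\|\leq2\kappa\rho R$. As $\|u''\|\lesssim\rho$, we get for $|\sigma-\tau|\leq1$
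\begin{equation}\label{eq:chi}
\partial_\sigma\chi(\sigma,a)=-\big(1+O(\kappa+|\sigma-\tau|)\big)\,\rho r\|\nu'\|^2,\qquad\text{where }\rho r\|\nu'\|^2\asymp\rho^2R .
\end{equation}
So $\lambda(\cdot,a)$ is concave on a window $|\sigma-\tau|\leq\theta_0$, where $\theta_0\in(0,1]$ is an absolute constant. Outside this window and for small $\kappa$, \eqref{eq:margin} gives
\[
-\lambda(\sigma,a)\geq\frac{\rho(\sigma)}2\langle\nu(\sigma),\zeta(\sigma)-\zeta(\tau)\rangle\gtrsim(\rho^2R)(\max(\sigma,\tau))\geq\rho^2R .
\]
On the other hand, $\lambda(\tau,a)\geq-2\kappa\rho^2R$. Hence, for small $\kappa$, every zero of $\chi(\cdot,a)$ in the window is active at $a$, and
\begin{equation}\label{eq:phi}
\Phi(a)\geq-2\kappa\rho^2R .
\end{equation}

\emph{Step 2: one iteration.} Let $d_k=a_k-\zeta(\tau_k)$. We prove by induction that, with $\tau=\tau_k\geq\tau_0$,
\begin{equation}\label{eq:ind}
\chi(\tau_k,a_k)=0,\qquad\|d_k\|\leq\kappa\rho R,\qquad|\langle e_1,d_k\rangle|\leq\sqrt\kappa\,\rho^2R,\qquad R^2/\varepsilon>c_1k .
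\end{equation}
This is true for $k=0$. Assume it for $k$. Then $\tau_k$ is active at $a_k$ by Step~1, and $s_k\leq\kappa R$ by~\eqref{eq:race}.

The function
\[
\sigma\mapsto\chi(\sigma,a_k-s_ku(\sigma))=\chi(\sigma,a_k)+s_k\rho(\sigma)^2\varepsilon(\sigma)
\]
is positive at $\tau$. By~\eqref{eq:chi}, it is negative at $\tau+\varepsilon$. So it has a zero $\bar\tau_k\in(\tau,\tau+\varepsilon)$, and~\eqref{eq:chi} gives
\[
\bar\tau_k-\tau\asymp s_k\varepsilon/R .
\]
The point $\bar a_k=a_k-s_ku(\bar\tau_k)$ is within $2\kappa\rho R$ of $\zeta(\tau)$, so $\bar\tau_k$ is active at $\bar a_k$.

For $\sigma\in[\tau,\bar\tau_k]$, we have
\begin{equation}\label{eq:frozen}
u'(\sigma)=\rho\,(\nu'+O(\varepsilon)),\qquad\zeta'(\sigma)=r\,(\nu'+O(\varepsilon)).
\end{equation}
Thus the function $\sigma\mapsto\chi(\sigma,a_k)+\gamma_k\langle u'(\sigma),u(\bar\tau_k)-u(\sigma)\rangle$ is positive at $\tau$ and negative at $\bar\tau_k$. Let $\tau_{k+1}=\tau+\vartheta$ be a zero in between, and define $a_{k+1}$ by~\eqref{eq:orbit}. Then $\chi(\tau_{k+1},a_{k+1})=0$. By~\eqref{eq:chi} and~\eqref{eq:frozen},
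\begin{equation}\label{eq:balance}
\gamma_k\rho\,(\bar\tau_k-\tau_{k+1})=(1+O(\kappa))\,r\vartheta .
\end{equation}
Since $r\asymp\rho R$ and $\gamma_k\leq1\leq s_k\leq R$, this gives $R\vartheta\asymp\gamma_k(\bar\tau_k-\tau)$, that is,
\[
\vartheta\asymp\varepsilon/R^2 .
\]
The logarithmic derivative of $R^2/\varepsilon$ is at least $1/8$. So this function increases by at least $\vartheta R^2/(8\varepsilon)\gtrsim1$ from $\tau_k$ to $\tau_{k+1}$. We take for $c_1$ an absolute lower bound on this increase, and the last part of~\eqref{eq:ind} follows at rank $k+1$. Likewise, $R^2$ increases by $O(\varepsilon_0)\leq1$.

\emph{Step 3: distance to the curve.} By~\eqref{eq:frozen} and~\eqref{eq:balance},
\[
d_{k+1}-d_k=\gamma_k\int_{\tau_{k+1}}^{\bar\tau_k}u'-\int_\tau^{\tau_{k+1}}\zeta'=r\vartheta\,\big(O(\kappa)\,\nu'+O(\varepsilon)\big),
\]
where $O(\kappa)$ is a scalar. Let $\Pi$ be the orthogonal projector onto $u'(\tau_{k+1})^\perp$. We have $\Pi d_{k+1}=d_{k+1}$ because $\chi(\tau_{k+1},a_{k+1})=0$, and $\Pi\nu'=O(\varepsilon)$ by~\eqref{eq:frozen}. Therefore
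\[
\|d_{k+1}\|\leq\|d_k\|+O(\varepsilon_0)\,\rho R\,\vartheta .
\]
The $e_1$-components of $\nu$, $\nu'$ and $\nu''$ are $O(\rho)$. So the $e_1$-components of the remainders in~\eqref{eq:frozen} are $O(\varepsilon\rho)$, and
\[
|\langle e_1,d_{k+1}\rangle|\leq|\langle e_1,d_k\rangle|+O(\kappa)\,\rho^2R\,\vartheta .
\]
From $\tau_k$ to $\tau_{k+1}$, both $\rho R$ and $\rho^2R$ are multiplied by at least $1+\vartheta/16$. For $\kappa$ small and then $\varepsilon_0$ small, we obtain the two remaining parts of~\eqref{eq:ind} at rank $k+1$.

\emph{Step 4: conclusion.} The last part of~\eqref{eq:ind} forces $\tau_k\to+\infty$. By~\eqref{eq:pump}, $\|a_k\|\geq(\delta-\kappa)(\rho R)(\tau_k)\to+\infty$.

Let again $\tau=\tau_k$. For small $\kappa$ and $\varepsilon_0$, the points $a_k$, $\bar a_k$ and $a_{k+1}$ are within $2\kappa\rho R$ of $\zeta(\tau)$, so they satisfy~\eqref{eq:phi}. Their $e_1$-components lie in $[\frac\delta2\rho^2R,\,8\delta\rho^2R]$, by~\eqref{eq:pump}, \eqref{eq:ind} and $s_k\langle e_1,u(\bar\tau_k)\rangle=O(\kappa)\rho^2R$. By~\eqref{eq:psi}, $\Psi(\bar\tau_k)$ and $\Psi(\tau_{k+1})$ are at least $c_2\rho^2R$ for an absolute $c_2>0$. Finally, $\omega^2s_k\leq\kappa\rho^2R$. Hence~\eqref{eq:lift1} and~\eqref{eq:lift2} hold as soon as $8\delta\mu\leq c_2/2$ and $\kappa\leq\min(\mu\delta/4,\,c_2/2)$.
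\end{proof}

It remains to choose the tilt. It must be large enough for~\eqref{eq:race} to hold, and its integral must be as small as possible.

\begin{theorem}\label{thm:lower}
There are absolute constants $B$ and $C$ such that, for every schedule with $\liminf_kk\beta_k^2>B$, the following holds for some $c>0$.
\begin{enumerate}
\item[(i)] $\mathcal E_K\geq c\,e^{-CS_K}$ for all $K\geq1$.
\item[(ii)] There are a problem in a Hilbert space and a starting point such that Algorithm~\ref{alg:pg} satisfies $\|z_k\|\to+\infty$ and $\beta_kG_{\beta_k}(z_k)\geq c\,e^{-CS_k}$ for all $k\geq1$. If $(S_k)$ is bounded, then moreover $\inf_k\dist(Ax_k,\dom g)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda=2/(c_1\kappa^2)$ and $B=\max(1,5\Lambda/\varepsilon_0)$. Choose $k_0\geq1$ such that $s_j^2\leq j/B$ for all $j\geq k_0$, and $\tau_0$ such that $\kappa R(\tau_0)\geq s_{k_0}$. Writing $P=\kappa R(\tau)$, we set
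\[
\varepsilon(\tau)=\Lambda\sum_{j\geq k_0}\frac1{j^2}\,\frac{s_j^3P}{s_j^2+P^2}.
\]
The $j$th term is at most $j^{-2}\min(s_j^3/P,\,s_jP)$, and its logarithmic derivative in $\tau$ lies in $[-1/8,1/8]$. So $\varepsilon$ is $C^1$ and integrable at $-\infty$, and $|\varepsilon'|\leq\varepsilon/8$. Splitting the sum at $j=BP^2$, we get
\[
\frac{\varepsilon}\Lambda\leq\frac1{B^{3/2}P}\sum_{1\leq j\leq BP^2}j^{-1/2}+\frac P{B^{1/2}}\sum_{j>BP^2}j^{-3/2}\leq\frac2B+\frac3B .
\]
Thus~\eqref{eq:eps} holds.

Suppose that $\tau\geq\tau_0$ and $s_k>P$. Then $k>k_0$, and each term with $j\geq k$ is at least $P^2/(2j^2)$. Hence $\varepsilon(\tau)\geq\Lambda P^2/(2k)=R(\tau)^2/(c_1k)$. This is the contrapositive of~\eqref{eq:race}, so Lemma~\ref{lem:orbit} provides an orbit.

Integrating term by term,
\[
-\ln\rho(\tau_K)=8\Lambda\sum_{j\geq k_0}\frac{s_j^2}{j^2}\arctan\frac{\kappa R(\tau_K)}{s_j}
\leq4\pi\Lambda\sum_{k_0\leq j<K}\frac{s_j^2}{j^2}+8\Lambda R(\tau_K)\sum_{j\geq K}j^{-3/2}.
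\]
For $j\geq k_0$, we have $j\beta_j^2\geq1$ and thus $s_j^2/j^2\leq8w_j$. The last term is bounded in $K$ because $R(\tau_K)^2\leq R(\tau_0)^2+K$. We obtain
\begin{equation}\label{eq:rho}
\rho(\tau_K)\geq c'\,e^{-32\pi\Lambda S_K}
\end{equation}
for some $c'>0$ that depends on the schedule.

To prove (ii), we apply Lemma~\ref{lem:lift} to the whole orbit, with $\ell=\mu e_1$ and $\omega=\frac12\inf_k\rho(\tau_k)$. We then use~\eqref{eq:rho} and $\|u(\bar\tau_k)\|\geq\rho(\tau_k)/2$.

To prove (i), let $V$ be the span of $e_1$, $a_0$ and the vectors $u(\tau_k)$, $u(\bar\tau_k)$ for $k\leq K$. We replace $\mathcal H$ by $V$ and each $u(\tau)$ by its projection onto $V$, keeping $\Psi$. The affine functions that define $\Phi$ do not change on $V$, so the first $K$ steps still form an orbit. Lemma~\ref{lem:lift} with $\omega=\rho(\tau_K)/2$ gives a finite dimensional problem with $\dist(Ax_K,\dom g)\geq\rho(\tau_K)/2$, and $\|z_0\|$ does not depend on $K$. Finally, replacing $F$ by $t^{-2}F(t\,\cdot)$ and $z_0$ by $z_0/t$ divides the iterates and the feasibility gaps by $t$. We take $t=\|z_0\|$ and use~\eqref{eq:rho}.
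\end{proof}

\begin{corollary}\label{cor:iff}
For a schedule $(\beta_k)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_{k\geq1}(k\beta_k)^{-2}=+\infty$.
\item[(b)] $\mathcal E_K\to0$.
\item[(c)] For every problem in Hilbert spaces and every starting point, $\dist(Ax_k,\dom g)\to0$.
\item[(d)] For every problem in Hilbert spaces and every starting point, $\beta_kG_{\beta_k}(z_k)\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $S_K\to+\infty$, then (a) holds because $w_k\leq(k\beta_k)^{-2}$, and (b), (c), (d) hold by Theorem~\ref{thm:upper}.

Suppose now that $(S_K)$ is bounded. The sequence $(k+1)^2w_k$ is nondecreasing, so $(k+1)w_k\leq\sum_{j\geq k}w_j\to0$. This means that $k\beta_k^2\to+\infty$. Then $w_k\sim(k\beta_k)^{-2}$, so (a) fails, and (b), (c), (d) fail by Theorem~\ref{thm:lower}.
\end{proof}

Consider finally the critical schedules $\beta_k^2=c/(k+b)$ with $b\geq c$, for which $S_K=\frac{\ln K}{1+c}+O(1)$. They all reach feasibility at a polynomial rate, by Theorem~\ref{thm:upper}. The behavior of the smoothed gap itself depends on $c$. Proposition~\ref{prop:fast} gives $G_{\beta_k}(z_k)\in O(k^{c-1/2})$, which tends to 0 for $c<1/2$. For $c>B$, Theorem~\ref{thm:lower} gives a problem on which $G_{\beta_k}(z_k)$ is at least of order $k^{1/2-C/(1+c)}$, which tends to $+\infty$ for large $c$. So an upper bound on $c$, as in~\cite[Theorem~1]{Fer25}, cannot be dispensed with in a dimension-free result.

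\section{Freezing the center}

The term $\gamma_k\beta_k(z_k-\bar z_k)$ in Algorithm~\ref{alg:pg} comes from differentiating with respect to the center of the smoothing. It pushes $z_k$ away from $\bar z_k$. Removing it gives Algorithm~\ref{alg:eg}, an extragradient method with extrapolation step $1/\beta_k$. It has the same step sizes and the same cost per iteration. Although it no longer follows the gradient of $G_{\beta_k}$, it is still a descent method for this function.

\begin{algorithm}
\begin{align*}
&z_0\in\mathcal X\times\mathcal Y\\
&\forall k\in\mathbb N:\\
&\qquad \bar z_k=\prox_{s_kF}(z_k+s_kMz_k)\\
&\qquad z_{k+1}=\prox_{\gamma_kF}(z_k+\gamma_kM\bar z_k)
\end{align*}
\caption{Descent on $G_{\beta_k}$ with a frozen center}\label{alg:eg}
\end{algorithm}

\begin{theorem}\label{thm:frozen}
For every schedule, the iterates of Algorithm~\ref{alg:eg} satisfy $G_{\beta_k}(z_{k+1})\leq G_{\beta_k}(z_k)$ and, for all $K\geq1$,
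\[
G_{\beta_K}(z_K)\leq\frac{3\|z_0-z_*\|^2}{2K\beta_K},\qquad\dist(Ax_K,\dom g)\leq\sqrt{\frac3K}\,\|z_0-z_*\| .
\]
If $\sum_k\beta_k=+\infty$ and the dimension is finite, then $(z_k)$ converges to a saddle point.
\end{theorem}
\begin{proof}
We drop the index $k$ and write $d=z-\bar z$, $h=z_+-z$ and $v=-h/\gamma-\beta d$. The two proximal steps give
\[
\bar q=Mz+\beta d\in\partial F(\bar z),\qquad q_+=M\bar z-h/\gamma\in\partial F(z_+),\qquad q_+-\bar q=v-Md .
\]
We first prove the descent property, assuming $z\in\dom F$ since it is trivial otherwise. Let $q=(1-\gamma\beta)\bar q+\gamma\beta q_+$. By convexity of $Y(z_+,\cdot)$ and the inequality $F(z_+)-F(z)\leq\langle q_+,h\rangle$,
\[
Y(z_+,q)\leq Y(z_+,\bar q)\leq Y(z,\bar q)+\langle q_+-\bar q,h\rangle=Y(z,\bar q)-\gamma\|v\|^2-\gamma\langle d,(\beta I+M)v\rangle .
\]
Moreover, $q-Mz_+=\beta d+\gamma(\beta I+M)v$. When we insert both relations in~\eqref{eq:dual}, the inner products cancel:
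\[
G_\beta(z_+)\leq Y(z,\bar q)+\frac\beta2\|d\|^2-\gamma\Big(1-\frac{\gamma(1+\beta^2)}{2\beta}\Big)\|v\|^2\leq G_\beta(z)-\frac\gamma2\|v\|^2 .
\]
By Proposition~\ref{prop:dual}, $(E_k)$ is therefore nonincreasing.

We now bound the distance to $z_*$. Since $Mz_*\in\partial F(z_*)$, we have $F(\bar z)\geq F(z_*)-\langle M\bar z,z_*\rangle$. Hence
\begin{align*}
\frac{D_k^2-D_{k+1}^2-\|h\|^2}{2\gamma}=\langle q_+-M\bar z,z_+-z_*\rangle&\geq F(z_+)-F(\bar z)-\langle M\bar z,z_+-\bar z\rangle\\
&=Y(z_+,\bar q)+\langle\beta d+Md,d+h\rangle .
\end{align*}
By~\eqref{eq:dual}, $G_\beta(z_+)\leq Y(z_+,\bar q)+\frac1{2\beta}\|\beta d-Mh\|^2$. Subtracting, and using $\gamma^{-1}-\beta^{-1}\geq\beta$,
\[
\frac{D_k^2-D_{k+1}^2}{2\gamma}-G_\beta(z_+)\geq\frac\beta2\|d\|^2+\beta\langle d,h\rangle+\Big(\frac1{2\gamma}-\frac1{2\beta}\Big)\|h\|^2\geq\frac\beta2\|d+h\|^2\geq0 .
\]
Thus $D_{k+1}^2+2\gamma_kG_{\beta_k}(z_{k+1})\leq D_k^2$. This is the inequality used in the proof of Proposition~\ref{prop:fast}, without the factor $1+\beta_k^2$. We conclude as in that proof, and use~\eqref{eq:feas} for the feasibility gap.
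\end{proof}

With $\beta_k=(k+1)^{-1/2}$, we obtain $G_{\beta_K}(z_K)\in O(K^{-1/2})$, without the loss in the exponent that appears in~\cite[Theorem~1]{Fer25}. With a constant $\beta$, we obtain a descent method that minimizes the nonconvex function $G_\beta$ globally, at the rate $O(1/K)$.

\section{Conclusion}

In this paper, we have shown that continuation on the self-centered smoothed gap must not be too slow. Proximal gradient descent is guaranteed to reach feasibility exactly when $\sum_k(k\beta_k)^{-2}$ diverges. Among power schedules, the exponent $1/2$ is already critical for semialgebraic problems with four primal and four dual variables. Freezing the center removes this restriction and preserves the descent property.

Three questions remain open. We do not know the exact constant $c$ at which $G_{\beta_k}(z_k)$ stops converging to 0 for $\beta_k\sim\sqrt{c/k}$. In a fixed finite dimension, the logarithmic factors in the threshold may differ from those given by~\eqref{eq:test}. Finally, our examples do not cover the accelerated algorithm of~\cite{Fer25}, for which the admissible schedules are still to be determined.

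\end{document}
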